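# Slower than the Square Root: Regret Bounds for Low-Dimensional Strongly Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate regret bound turns a guarantee for a surrogate loss into a guarantee for a discrete target loss. Frongillo and Waggoner showed that this bound is linear for polyhedral surrogates, and at best a square root for smooth, strongly convex ones. We give two results showing that no surrogate of the second kind may reach the square root when the prediction dimension is limited. The first holds for every target. Below an explicit dimension, a strongly convex surrogate with Lipschitz $k$-th derivatives has regret exponent at most $1/(2k+2)$, and an infinitely differentiable one has no polynomial regret bound. This exponent is tight. The second result determines the optimal exponent in every dimension for an ordinal regression target with $n$ labels. In dimension $d$ it is exactly $1/(2J)$, where $J$ is the number of rounds needed to search $n$ ordered items with $d$ comparisons, at least two of them in the first round. The same target has a one-dimensional polyhedral surrogate with a linear bound.

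## 1 Introduction

To solve a discrete prediction problem with target loss $\ell$, one usually minimizes a convex surrogate $L$ over predictions in $\mathbb R^d$ and then applies a link $\psi$. This reduction has two costs. One is the prediction dimension $d$, the number of real functions to be learned. The other is the regret transfer function $\zeta$ in the bound
$$\mathrm{Regret}_\ell(\psi\circ h)\le \zeta\big(\mathrm{Regret}_L(h)\big)\qquad\text{for all hypotheses } h \text{ and all data distributions.}\tag{1}$$

Frongillo and Waggoner [8] proved that consistent polyhedral surrogates have a linear $\zeta$. They also proved that $\zeta(\epsilon)\ge c\sqrt\epsilon$ for locally strongly convex surrogates with locally Lipschitz gradients. These results suggest that the two families are evenly matched, since the square root exactly cancels the fast rates associated with strong convexity. That reading presumes that some strongly convex surrogate attains the square root. We ask how far the lower bound can be raised when $d$ is taken into account.

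For a label distribution $p_0$, define the *tie dimension* $m(p_0)$ as the affine dimension of the loss vectors of the target reports that are optimal for $p_0$. Call a convex surrogate *$k$-regular at $p_0$* if its expected loss under $p_0$ has a minimizer, near which that expected loss is strongly convex and $L$ has Lipschitz $k$-th derivatives. For $k=1$ these are the hypotheses of the lower bound in [8], imposed at $p_0$.

**Theorem 1 (Lower bound below the tie dimension).** *Let $\ell$ be any target, and let $L$ be $k$-regular at $p_0$ with $d<m(p_0)$. For any link, Eq. (1) implies $\zeta(\epsilon)\ge c\,\epsilon^{1/(2k+2)}$ for some $c>0$ and all small $\epsilon$.*

A Lipschitz gradient therefore costs a fourth root, and an infinitely differentiable loss has a transfer slower than every power of $\epsilon$. We show that the exponent is tight for every $k$, and that consistent infinitely differentiable surrogates can exist in this regime.

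As $d$ decreases further, the best exponent continues to fall, even for $k=1$. We determine it exactly for the following variant of absolute error, with reports and labels in $[n]=\{1,\dots,n\}$ and $n\ge3$:
$$\ell_\eta(r)_y=|r-y|+\eta\,(r-y)^2\,\mathbf 1\{1<y<n\},\qquad 0<\eta\le1.\tag{2}$$
Here $p_0$ is uniform on $\{1,n\}$, and all $n$ reports are optimal for it.

A *schedule* is a list of positive integers $(d_1,\dots,d_J)$ with $d_1\ge2$ and $\prod_j(d_j+1)\ge n$. It describes a search of $n$ ordered items that makes $d_j$ comparisons in round $j$. Let $J(n,d)$ be the least length of a schedule with $\sum_jd_j\le d$, or $\infty$ if there is none.

**Theorem 2 (Optimal exponent in every dimension).** *Let $0<\eta\le n^{-5n^2}$ and $J=J(n,d)$. Consider the $d$-dimensional surrogates for $\ell_\eta$ that are 1-regular at $p_0$. If $J=\infty$, none is consistent. Otherwise each has $\zeta(\epsilon)=\Omega(\epsilon^{1/(2J)})$, and some globally strongly convex surrogate with Lipschitz gradient attains $\zeta(\epsilon)=O(\epsilon^{1/(2J)})$.*

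For $n=64$, the theorem gives the following exponents.

| Dimension $d$ | $\le6$ | $7$ | $8$ | $9$–$13$ | $14$–$62$ | $\ge63$ |
|---|---|---|---|---|---|---|
| Optimal exponent | inconsistent | $1/10$ | $1/8$ | $1/6$ | $1/4$ | $1/2$ |

In general, the least dimension achieving exponent $1/(2J)$ lies between $J(n^{1/J}-1)$ and $J\lceil n^{1/J}\rceil$. A polyhedral surrogate achieves $\zeta(\epsilon)=2\epsilon$ with $d=1$.

Both theorems come from viewing the surrogate as an algorithm that asks $d$ linear queries about the label distribution. Its queries may depend on earlier answers. Near $p_0$, however, strong convexity and smoothness force each further round of queries to be asked at a smaller scale. We prove the lower bounds in Sections 3 and 4, and give the matching construction in Section 5.

### 1.1 Literature on regret exponents and prediction dimension

Surrogate regret bounds go back to Zhang [18] and Bartlett et al. [2]. The closest work to ours is the square-root lower bound of Frongillo and Waggoner [8] and its successors. Mao et al. [12] prove matching square-root upper and lower bounds for smooth margin, comp-sum and constrained losses. Bao and Takatsu [1] prove a square-root barrier for estimating probabilities with a broad class of proper losses. For general targets, quadratic surrogates and their relatives attain the square root [15], in a dimension given by the affine dimension of the whole loss matrix [16]. We know of no published lower bound beyond the square root that covers all smooth, strongly convex surrogates of a given dimension.

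Mahdavi et al. [11] describe a tradeoff between smoothness and regret transfer within a family of smoothed hinge losses. Cao et al. [3] and Mohri and Zhong [13] show that smoothness alone is compatible with linear bounds. Their losses are not strongly convex at the relevant reports, so a curvature assumption such as ours is needed.

Ramaswamy and Agarwal [16] and Finocchiaro et al. [6] bound the dimension needed for consistency; see [5] for polyhedral embeddings. The feasible-subspace bound of [16] counts tied loss vectors only on the support of $p_0$, whereas $m(p_0)$ uses all labels. For $\ell_\eta$ these two counts are $1$ and $n-1$. Khurana et al. [10] characterize calibration for differentiable, strongly convex surrogates, and one step of our proof adapts their argument. We also use maximal-volume column selection from numerical linear algebra [9]. Tradeoffs of the shape $n^{1/J}$ are familiar from multi-pass selection [14].

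## 2 Preliminaries

**Target problems.** We follow the setting of [8]. The label set $\mathcal Y$ and the report set $\mathcal R$ are finite, and $\Delta$ is the simplex on $\mathcal Y$. A target is a map $\ell:\mathcal R\to\mathbb R_+^{\mathcal Y}$. Its Bayes risk is $\underline\ell(p)=\min_r\langle p,\ell(r)\rangle$, its set of optimal reports is $\gamma(p)$, and its conditional regret is $R_\ell(r,p)=\langle p,\ell(r)\rangle-\underline\ell(p)$. As in [8], we assume *non-redundancy*: every report is uniquely optimal for some $p$. The tie dimension is
$$m(p_0)=\dim\operatorname{span}\{\ell(r)-\ell(r'):r,r'\in\gamma(p_0)\}.$$

**Surrogate problems.** A surrogate is a map $L:\mathbb R^d\to\mathbb R_+^{\mathcal Y}$, with $d\ge1$, whose components $L_y$ are convex. Write $L_p=\sum_yp_yL_y$ and $R_L(u,p)=L_p(u)-\inf L_p$. A link is a map $\psi:\mathbb R^d\to\mathcal R$. We use $|\cdot|$ for the Euclidean norm, and $C^{k,1}$ for functions with Lipschitz $k$-th derivatives.

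**Regret transfers.** A transfer function $\zeta:\mathbb R_+\to\mathbb R_+$ is nondecreasing and continuous at $0$, with $\zeta(0)=0$. The pair $(L,\psi)$ is *consistent* if (1) holds for some transfer function. Applied to a single feature value, (1) gives
$$R_\ell(\psi(u),p)\le\zeta(R_L(u,p))\qquad\text{for all }u\in\mathbb R^d,\ p\in\Delta.\tag{3}$$
Conversely, (3) implies (1) for concave $\zeta$, by Jensen's inequality.

**Definition 1 (Regular).** Let $k\ge1$. The surrogate $L$ is *$k$-regular at $p_0\in\Delta$* if $L_{p_0}$ has a minimizer $u_0$ and, on some neighborhood of $u_0$, the function $L_{p_0}$ is strongly convex and every $L_y$ is $C^{k,1}$.

### 2.1 Gradients as linear queries

Let $H=\{x\in\mathbb R^{\mathcal Y}:\sum_yx_y=0\}$. When $L_p$ has a unique minimizer $u(p)$ at which $L$ is differentiable, define
$$A(p):H\to\mathbb R^d,\qquad A(p)x=\sum_yx_y\nabla L_y(u(p)).$$
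Then $A(p)(p'-p)=\nabla L_{p'}(u(p))$. We regard the $d$ rows of $A(p)$ as the queries asked at $p$. The next lemma says that if a change of distribution barely affects the answers, then it barely affects the queries and creates little regret.

**Lemma 1.** *Let $L$ be 1-regular at $p_0$. On a neighborhood of $p_0$ in $\Delta$, the minimizer $u(p)$ exists, is unique and is continuous. There is $M>0$ such that all $p,p'$ in this neighborhood satisfy*
$$\|A(p')-A(p)\|\le M\,|A(p)(p'-p)|,\qquad R_L(u(p),p')\le M\,|A(p)(p'-p)|^2.$$

## 3 Lower Bound: General Targets

The proof of Theorem 1, given in Appendix A, has two parts.

1. At distance of order $t$ from $p_0$, find a direction that crosses a target decision boundary and on which the queries have size $O(t^k)$.
2. Move a distance of order $t$ along it in both directions. This creates target regret $\Omega(t)$ and surrogate regret $O(t^{2k+2})$.

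The first part is the following lemma.

**Lemma 2.** *Let $L$ be $k$-regular at $p_0$, with $d<m(p_0)$. There exist reports $r,r'$, a vector $q_0\in H$ and constants $\beta,c,C>0$ such that, for all small $t>0$, the point $p=p_0+tq_0$ satisfies:*

*(a) $r,r'\in\gamma(p)$, and $p+\beta tx\in\Delta$ for every unit vector $x\in H$;*

*(b) some unit vector $x\in H$ has $\langle x,\ell(r)-\ell(r')\rangle\ge c$ and $|A(p)x|\le Ct^k$.*

The idea is that $A(p)$ agrees with a polynomial up to an error $O(t^k)$. Suppose the queries capture the normal of a decision boundary at a scale above this error. Because polynomial identities extend from one region to all others, they must then capture that normal in every generic direction from $p_0$. But $d$ queries cannot capture more than $d$ independent normals.

**Theorem 3 (Theorem 1 restated).** *If $L$ is $k$-regular at $p_0$, $d<m(p_0)$, and (3) holds, then $\zeta(\epsilon)\ge c\,\epsilon^{1/(2k+2)}$ for some $c>0$ and all small $\epsilon$. If $L$ is $k$-regular at $p_0$ for every $k$, then $\zeta(\epsilon)/\epsilon^a\to\infty$ as $\epsilon\to0$, for every $a>0$.*

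For example, add to any target an "ignore" label on which all reports have loss zero. At the point mass on this label, the tie dimension is the affine dimension of the entire target. For the abstain loss on $n\ge3$ classes with abstention cost $1/2$, this dimension is $n$. A surrogate that is 1-regular there needs $n$ dimensions to reach the square root. The polyhedral surrogate of Ramaswamy et al. [17], extended by zero, keeps its linear bound in $\lceil\log_2n\rceil$ dimensions.

## 4 Lower Bound: Ordinal Regression

We now fix the target (2) and the distribution $p_0$ uniform on $\{1,n\}$. Proofs are in Appendix B.

### 4.1 Margins

Let $N=n-1$. For each *threshold* $i\in[N]$, define the margin
$$v_i(p)=\langle p,\ell_\eta(i+1)-\ell_\eta(i)\rangle.$$
Let $\bar\eta=\eta/(1+(n-2)\eta)$.

**Lemma 3.** *The map $p\mapsto v(p)$ is an affine bijection from $p_0+H$ to $\mathbb R^N$, with $v(p_0)=0$. In particular $m(p_0)=n-1$. Every $p\in\Delta$ satisfies*
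$$v_{i+1}-v_i\ge\bar\eta\,(v_N-v_1)\ge0\qquad(1\le i<N),\tag{4}$$
*and every sufficiently small $v$ satisfying (4) comes from some $p\in\Delta$. Under (4), at most one $i$ has $|v_i|<\bar\eta\|v\|_\infty/4$.*

The target problem is thus to find the sign change in a sorted list.

Since the margins are sorted, the piecewise-linear interpolation of $r\mapsto\ell_\eta(r)_y$ is convex on $[1,n]$. Extend it to $\mathbb R$ with steep linear pieces, and link $u$ to the nearest report. This is a polyhedral embedding in the sense of [4, 7]. The nearest report has interpolation weight at least $1/2$, which gives $\zeta(\epsilon)=2\epsilon$.

### 4.2 An adversary argument

In margin coordinates, $A(p)$ is a $d\times N$ matrix with one column per threshold. A surrogate can ask arbitrary linear queries, so we need to decide which thresholds it has effectively inspected.

**Definition 2 (Stable set).** Let $A$ have columns $a_1,\dots,a_N$, and let $S\subseteq[N]$ index linearly independent columns. Write $a_i=A\lambda_i+\bar a_i$, where $\lambda_i\in\mathbb R^N$ is supported on $S$ and $\bar a_i$ is orthogonal to the columns in $S$. Let $\operatorname{res}(A,S)=\max_i|\bar a_i|$. For $\Lambda\ge1$, the set $S$ is *$\Lambda$-stable for $A$* if $\|\lambda_i\|_\infty\le\Lambda$ for all $i$, and
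$$|Ax|\ge\operatorname{res}(A,S)\,\|x\|_\infty/\Lambda\qquad\text{for all $x$ supported on $S$.}$$

The empty set is 1-stable. In this section, matrix norms are operator norms from $\|\cdot\|_\infty$ to $|\cdot|$.

**Lemma 4.** *Let $S$ be $\Lambda$-stable for $A$, and let $0<\tau<\operatorname{res}(A,S)$. There is a set $S'\supsetneq S$ such that, whenever $\|A'-A\|\le\tau/(2n\Lambda)$, the set $S'$ is $5n\Lambda$-stable for $A'$ and $\operatorname{res}(A',S')\le2\tau$.*

**Theorem 4 (Lower bound of Theorem 2).** *Let $0<\eta\le n^{-5n^2}$. Suppose $L$ is 1-regular at $p_0$ and (3) holds for $\ell_\eta$. Then $J(n,d)<\infty$, and $\zeta(\epsilon)\ge c\,\epsilon^{1/(2J(n,d))}$ for some $c>0$ and all small $\epsilon$.*

The adversary stays within distance $O(t)$ of $p_0$. It maintains a stable set $S$ and an interval of undecided thresholds disjoint from $S$. In each round it enlarges $S$ until the residual has been multiplied by $O(t)$, and retreats to the longest remaining interval. It hides this move by adjusting the margins in $S$, so by Lemma 1 the queries change too little to destroy stability. Since $|S|\le d$, the adversary lasts for at least $J(n,d)$ rounds.

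## 5 Upper Bound: A Surrogate That Searches

One construction matches both lower bounds. Its analysis is in Appendix C.

**Theorem 5 (Stronger version of the upper bound of Theorem 2).** *Let $0<\eta\le1$, let $k\ge1$, and let $(d_1,\dots,d_J)$ be a schedule. There are a link and a surrogate for $\ell_\eta$, of dimension $\sum_jd_j$, that satisfy (1) with*
$$\zeta(\epsilon)=C\,\epsilon^{1/(2E_J)},\qquad E_J=1+k+\dots+k^{J-1}.$$
*Each $L_y$ is $C^{k,1}$ and $\frac12$-strongly convex on the whole space, with $\frac32$-Lipschitz gradient. If $J=2$, one can instead make each $L_y$ infinitely differentiable, with $\zeta(\epsilon)=O(1/\log(1/\epsilon))$.*

Spare dimensions can be filled by adding $u_l^2/2$ for each unused coordinate. Taking $k=1$ therefore completes Theorem 2. Taking $J=2$ shows that Theorem 1 is tight for every $k$ and every $\eta\in(0,1]$ whenever $J(n,d)=2$, for instance when $n=5$ and $d=3$. Taking $J=1$ shows that the condition $d<m(p_0)$ cannot be relaxed.

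### 5.1 The search tree and the link

Build a tree whose nodes are intervals of reports, with root $[n]$ at depth 1. Cut each depth-$j$ node of size $z\ge2$ as evenly as possible into $\min(z,d_j+1)$ children. The cuts are the *thresholds of the node*, where threshold $i$ separates reports $i$ and $i+1$. Every threshold belongs to exactly one node, of depth at most $J$. The root has at least two thresholds.

Split $u$ into blocks $u^{(j)}\in\mathbb R^{d_j}$. If $i$ is the $l$-th threshold of a depth-$j$ node, write $u[i]=u^{(j)}_l$. All nodes at one depth thus share the same coordinates. With $s=|u^{(1)}|$, define gains $\phi_j$ and scales $\sigma_j$ by
$$\phi_1=1,\qquad\sigma_j(s)=s\,\phi_j(s),\qquad\phi_{j+1}=\sigma_j^{\,k},$$
so that $\sigma_j(s)=s^{E_j}$. For the infinitely differentiable version, use $\phi_2(s)=e^{-1/s}$ instead.

Put $b=\bar\eta/4$ and $\nu=b/(8n)$. For $s>0$ and a threshold $i$ of depth $j$, let
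$$z_i=\frac{u[i]}{\nu\,\sigma_j(s)}.$$
The link starts at the root and proceeds as follows.

- At a leaf, it returns that report.
- If some threshold of the current node has $|z_i|<2$, it takes the first such $i$. It returns $i$ if $u[i]\ge0$, and $i+1$ otherwise.
- Otherwise, it moves to the child that lies to the right of the node's thresholds with $z_i<0$ and to the left of those with $z_i>0$.

If $s=0$, or if the required child does not exist, the link returns $1$.

### 5.2 The loss

Fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\chi(x)=1-\theta(|x|)$. The *gate* of threshold $i$ is
$$g_i(u)=\prod_{i'}\theta\big(\operatorname{sign}(i'-i)\,z_{i'}\big),$$
where $i'$ ranges over the thresholds of all proper ancestors of the node of $i$. For root thresholds, let $f_i(u)=u[i]$. For thresholds of depth $j\ge2$, let
$$f_i(u)=\phi_j(s)\,g_i(u)\,u[i]\;\chi\!\left(\frac{u[i]}{\sigma_{j-1}(s)}\right)\chi(s),$$
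with $f_i=0$ when $s=0$.

**Lemma 5.** *Each $f_i$ is $C^{k,1}$ (respectively $C^\infty$) and has a Lipschitz gradient. There is a constant $B$ such that, for all $u$ and $j$,*
$$\sum_{i:\ \mathrm{depth}(i)>j}|\nabla f_i(u)|\le B\,\sigma_j(s).$$

Let $\delta_y$ be the point mass on $y$. For a small $\kappa>0$, the surrogate is
$$L_y(u)=\tfrac12|u|^2-\kappa\sum_{i=1}^Nv_i(\delta_y)\,f_i(u)+\text{const},\tag{5}$$
where the constant makes it nonnegative.

Along the path followed by the link, a near-minimizer has $u[i]\approx\kappa\phi_j(s)v_i(p)$. The deeper gates disturb this relation slightly. When $u[i]$ is close to zero, however, all deeper gates are closed. So the disturbance vanishes wherever it could change the sign of $u[i]$.

## 6 Discussion

Regret exponents other than $1$ and $1/2$ can be forced on an entire class of surrogates. For smooth, strongly convex losses, saving dimensions by choosing queries adaptively has a price that polyhedral losses need not pay. Once the exponent drops below $1/2$, a fast surrogate rate no longer makes up for the transfer.

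Our lower bounds concern the worst-case guarantee (1) as $\epsilon\to0$, and do not bound the learning rate on a fixed distribution. They assume that the surrogate has a minimizer at $p_0$, which can fail for losses such as softmax cross-entropy. Theorem 4 also needs a very small $\eta$, which we have not optimized.

Two questions remain open. For $k\ge2$ and $J\ge3$, we do not know whether the exponent in Theorem 5 is optimal. We also do not know whether some target forces a transfer slower than the square root on *all* consistent convex surrogates of minimal dimension.

## Broader Impacts

This work is theoretical. It may guide the choice of loss when the number of model outputs is limited, and we see no risks specific to it.

## A Omitted Proofs: General Targets

**Proof of Lemma 1.** Take a closed ball $U$ centered at $u_0$ on which $L_{p_0}$ is $2\mu$-strongly convex and the gradients $\nabla L_y$ are Lipschitz. For $p\in\Delta$ near $p_0$ we have $p\ge p_0/2$ coordinatewise. Then $L_p-\frac12L_{p_0}$ is convex, so $L_p$ is $\mu$-strongly convex on $U$. By continuity, $L_p>L_p(u_0)$ on $\partial U$ for $p$ near $p_0$. Hence the minimizer of $L_p$ on $U$ is interior, and by convexity it is the unique global minimizer.

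Let $g=\nabla L_{p'}(u(p))=A(p)(p'-p)$. Strong convexity gives $|u(p)-u(p')|\le|g|/\mu$. This proves continuity and, since the gradients are Lipschitz, the first inequality. Convexity gives
$$R_L(u(p),p')\le\langle g,u(p)-u(p')\rangle\le|g|^2/\mu.\qquad\square$$

**Proof of Lemma 2.**

*Decision boundaries near $p_0$.* Let $W$ be the span of the differences $\ell(r)-\ell(r')$ with $r,r'\in\gamma(p_0)$. Every element of $W$ is orthogonal to $p_0$, so one that vanishes on $H$ is zero. Thus $W$ is an $m(p_0)$-dimensional space of linear forms on $H$.

Let $\mathcal K=\{q\in H:q_y>0\text{ whenever }(p_0)_y=0\}$, an open convex cone in $H$. For $q\in\mathcal K$ and small $t$, we have $p_0+tq\in\Delta$, and its optimal reports are the minimizers of $\langle q,\ell(r)\rangle$ over $r\in\gamma(p_0)$. This divides $\mathcal K$ into polyhedral regions, one for each $r\in\gamma(p_0)$. By non-redundancy, each region is full-dimensional.

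Call $w=\ell(r)-\ell(r')\ne0$ a *wall normal* if the regions of $r$ and $r'$ share a nonempty relatively open subset of $\mathcal K\cap w^\perp$. We call that subset the wall. A generic segment between any two regions passes from one region to the next through walls. Hence the wall normals span $W$.

*A polynomial approximation.* There is a matrix $\hat A$ of polynomials on $H$ such that
$$A(p_0+x)=\hat A(x)+O(|x|^k)\qquad\text{for }p_0+x\in\Delta.\tag{6}$$
For $k=1$, take $\hat A=A(p_0)$ and use Lemma 1. For $k\ge2$, the implicit function theorem applied to $\nabla L_p(u)=0$ extends $u(p)$ to a $C^{k-1}$ function on a neighborhood of $p_0$ in $p_0+H$. Its derivative is $-\nabla^2L_p(u(p))^{-1}A(p)$, which is locally $C^{k-2,1}$. So $u$ and $A$ are locally $C^{k-1,1}$, and Taylor's theorem gives (6).

*A polynomial kernel vector.* Fix coordinates on $H$, and let $F=\mathbb R(q)$ be the field of rational functions of $q\in H$. Over the principal ideal domain $F[t]$, take a Smith normal form $\hat A(tq)=UDV$, where $U,V$ are invertible and $D$ is diagonal with $d$ rows. The last $\dim H-d$ columns of $V^{-1}$ lie in the kernel of $\hat A(tq)$. They remain independent over $F$ at $t=0$, since $\det V$ is a nonzero element of $F$.

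The wall normals span a space of dimension greater than $d$, so they cannot all annihilate these columns at $t=0$. Clearing denominators, we obtain a wall normal $w=\ell(r)-\ell(r')$ and an $H$-valued polynomial $h(q,t)$ with
$$\hat A(tq)\,h(q,t)\equiv0,\qquad Q(q):=\langle w,h(q,0)\rangle\not\equiv0.$$

Write $Q(q)=\langle w,q\rangle^aQ_1(q)$, where $a\ge0$ and $Q_1$ does not vanish identically on $w^\perp$. Choose $q_0$ in the wall with $Q_1(q_0)\ne0$. Choose $\beta>0$ so that the closed ball $\mathcal B\subset H$ of radius $\beta$ around $q_0$ lies in $\mathcal K$ and contains no zero of $Q_1$. Then (a) holds, and
$$Q(q)\ne0\qquad\text{for all $q\in\mathcal B$ with }\langle w,q\rangle\ne0.\tag{7}$$

*Finding the direction.* Suppose that (b) fails for all constants $c,C$. Then there is a sequence $t=t_l\to0$ such that, with $p=p_0+tq_0$, every unit vector $x\in H$ with $|\langle w,x\rangle|\ge1/l$ has $|A(p)x|>l\,t^k$.

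Let $x_1,x_2,\dots$ be an orthonormal basis of $H$ consisting of right singular vectors of $A(p)$, with singular values $s_1\ge s_2\ge\dots\ge0$. Pass to a subsequence on which each $x_i$ converges to some $\bar x_i$. Let $j$ be the last index with $\langle w,\bar x_j\rangle\ne0$. Our supposition gives $s_j/t^k\to\infty$.

Put $q=q_0+\beta x_j$ and $p'=p_0+tq$. By (6), $|A(p')h(q,t)|=O(t^k)$. By Lemma 1, $\|A(p')-A(p)\|\le M\beta ts_j$. Since $h(q,t)$ is bounded, it follows that $|A(p)h(q,t)|=o(s_j)$. For each $i\le j$, therefore,
$$|\langle x_i,h(q,t)\rangle|\le|A(p)h(q,t)|/s_j\to0.$$

At the limit $\bar q=q_0+\beta\bar x_j\in\mathcal B$, the vector $h(\bar q,0)$ thus lies in the span of the $\bar x_i$ with $i>j$. The form $w$ vanishes on this span, so $Q(\bar q)=0$. But $\langle w,\bar q\rangle=\beta\langle w,\bar x_j\rangle\ne0$, which contradicts (7). $\square$

**Proof of Theorem 3.** Take $p$ and $x$ from Lemma 2, and let $p^\pm=p\pm\beta tx$. Both $r$ and $r'$ are optimal at $p$, so
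$$\underline\ell(p^+)+\underline\ell(p^-)\le\langle p^+,\ell(r')\rangle+\langle p^-,\ell(r)\rangle\le2\underline\ell(p)-c\beta t.$$
The expected losses of any one report at $p^+$ and $p^-$ sum to at least $2\underline\ell(p)$. Hence $\psi(u(p))$ has target regret at least $c\beta t/2$ at one of these two points. By Lemma 1, $u(p)$ has surrogate regret at most $M\beta^2C^2t^{2k+2}$ at both. So
$$\zeta(M\beta^2C^2t^{2k+2})\ge c\beta t/2$$
for all small $t$. This is the first claim. The second follows by choosing $k$ with $1/(2k+2)<a$. $\square$

## B Omitted Proofs: Ordinal Regression

**Proof of Lemma 3.** From (2),
$$v_i(\delta_y)=\operatorname{sign}(i+\tfrac12-y)+\eta\,(2i+1-2y)\,\mathbf 1\{1<y<n\}.$$
In particular $v(p_0)=0$. With $\pi=\sum_{1<y<n}p_y$, we get $v_{i+1}-v_i=2p_{i+1}+2\eta\pi$. Summing gives $v_N-v_1=2\pi(1+(n-2)\eta)$, and so
$$2p_{i+1}=v_{i+1}-v_i-\bar\eta\,(v_N-v_1)\qquad(1\le i<N).$$
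Thus $v$ determines $p_2,\dots,p_{n-1}$. The value of $v_1$ and the normalization then determine $p_1$ and $p_n$. The map is therefore injective, and bijective by dimension.

The same identity shows that (4) is equivalent to $p_2,\dots,p_{n-1}\ge0$. For small $v$, both $p_1$ and $p_n$ are near $1/2$, so $p\in\Delta$.

For the last claim, let $t=\|v\|_\infty$. If $v_N-v_1<t/2$, then every $|v_i|$ exceeds $t/2$. Otherwise any two margins differ by at least $\bar\eta t/2$, so at most one lies in $(-\bar\eta t/4,\bar\eta t/4)$. $\square$

**Proof of Lemma 4.** Choose $T\subseteq[N]$ to maximize $\operatorname{vol}(\bar a_l:l\in T)/\tau^{|T|}$. Here vol is the volume of the spanned parallelepiped, equal to $1$ for $T=\emptyset$. Since $\tau<\operatorname{res}(A,S)$, the maximum exceeds $1$. So $T$ is nonempty and disjoint from $S$, and its vectors $\bar a_l$ are independent. Maximality has three consequences.

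- *Deleting an element:* each $\bar a_l$ with $l\in T$ is at distance at least $\tau$ from the span of the others.
- *Adding an element:* each $\bar a_i$ is within $\tau$ of its orthogonal projection $\sum_{l\in T}\mu_{il}\bar a_l$ onto their span.
- *Exchanging an element:* $|\mu_{il}|\le1$, since replacing $l$ by $i\notin T$ multiplies the volume by at least $|\mu_{il}|$.

Let $S'=S\cup T$, and let $e_i$ be the standard basis vectors. Since $\bar a_l=A(e_l-\lambda_l)$, the vector
$$\tilde\lambda_i=\lambda_i+\sum_{l\in T}\mu_{il}(e_l-\lambda_l)$$
is supported on $S'$ and satisfies $\|\tilde\lambda_i\|_\infty\le n\Lambda$ and $|A(e_i-\tilde\lambda_i)|\le\tau$.

For $x$ supported on $S'$, with restriction $x_S$ to $S$, we have the orthogonal decomposition
$$Ax=A\Big(x_S+\sum_{l\in T}x_l\lambda_l\Big)+\sum_{l\in T}x_l\bar a_l.$$
The second term gives $|x_l|\le|Ax|/\tau$ for $l\in T$. The first term and the stability of $S$ give $\|x_S+\sum_lx_l\lambda_l\|_\infty\le\Lambda|Ax|/\tau$. Together these yield $\|x\|_\infty\le n\Lambda|Ax|/\tau$. For $A'$ as in the statement, it follows that
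$$|A'x|\ge\frac{\tau}{2n\Lambda}\|x\|_\infty\qquad\text{for all $x$ supported on }S'.\tag{8}$$
In particular, the columns of $A'$ in $S'$ are independent.

For $i\notin S'$ we have $|A'(e_i-\tilde\lambda_i)|\le\tau+\tau/2$, so $\operatorname{res}(A',S')\le2\tau$. Let $\lambda'_i$ be the coefficients of Definition 2 for $(A',S')$. Projecting onto the columns in $S'$ gives $|A'(\lambda'_i-\tilde\lambda_i)|\le2\tau$, and (8) then gives $\|\lambda'_i\|_\infty\le5n\Lambda$. For $i\in S'$ we have $\lambda'_i=e_i$. The remaining stability condition follows from (8) and $\operatorname{res}(A',S')\le2\tau$. $\square$

**Proof of Theorem 4.** We identify distributions with their margin vectors, and take $M$ from Lemma 1 in these coordinates. Let $\mathbf 1=(1,\dots,1)$ and $\iota=(1,2,\dots,N)$.

*The matrix $A(0)$ has rank at least two.* This step adapts an argument of Khurana et al. [10]. If the rank were at most one, the kernel would contain a nonzero vector $a\mathbf 1+a'\iota$ with $a'\ge0$. This vector satisfies (4), since $\bar\eta(N-1)\le1$. A small multiple of it is therefore a distribution $p$ with $R_L(u_0,p)=0$. As $v(p)\ne0$, some report $r$ has $R_\ell(r,p)>0$.

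For small $t>0$, the distribution $p_t$ with margins $v_i=t(i-r+\frac12)$ has $\gamma(p_t)=\{r\}$. So (3) forces $\psi(u(p_t))=r$. But $u(p_t)\to u_0$, so $R_L(u(p_t),p)\to0$, which contradicts (3).

*The adversary's state.* Set
$$\Lambda=(5n)^n,\qquad\alpha=\frac1{8n^2\Lambda},\qquad\omega=\frac{\alpha^n}{2n},\qquad K=2Mn^3\Lambda.$$
For $n\ge3$ we have $\alpha\ge n^{-4n}$, so $\omega\ge n^{-5n^2}\ge\bar\eta$. Fix a small $t>0$ with $2Kt\le1$.

State $j$ consists of a distribution $v^j$, a set $S_j$ with $|S_j|\ge j$, and a nonempty interval $I_j\subseteq[N]\setminus S_j$. We require $S_j$ to be $(5n)^j$-stable for $A_j=A(v^j)$. Necessarily $j<N$. The initial state is $v^0=0$, $S_0=\emptyset$, $I_0=[N]$.

Let $\rho_j=\operatorname{res}(A_j,S_j)$. Let $P_jx=x-\sum_ix_i\lambda_i$, using the coefficients for $(A_j,S_j)$. Then $P_0$ is the identity, and
$$(P_jx)_i=x_i\ \ (i\in I_j),\qquad\|P_jx\|_\infty\le n\Lambda\|x\|_\infty,\qquad|A_jP_jx|\le n\rho_j\|x\|_\infty.\tag{9}$$
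The *test points* of state $j$ are $v^j\pm t\alpha^{j+1}P_j\mathbf 1$. If there is a next state, it will have $I_{j+1}\subseteq I_j$ and
$$v^{j+1}=v^j+t\alpha^{j+1}P_j\,\mathrm{ramp}(I_{j+1})+\mathbf 1\{j=0\}\,t\omega\iota.\tag{10}$$
Here $\mathrm{ramp}(I)_i$ is the signed distance from $i$ to $I$, negative to the left of $I$.

*All these points are distributions.* The points of state $0$ are constant vectors, which satisfy (4). For $j\ge1$, the point $v^j$ and its test points equal $t\omega\iota$ plus a sum of *moves*. The $l$-th move has the form $t\alpha^lP_{l-1}x$ with $\|x\|_\infty\le n$, so its sup norm is at most $t\alpha^{l-1}/8$. Hence each of these points has sup norm at most $t/2$.

Consider a gap $v_{i+1}-v_i$. If $\{i,i+1\}\subseteq I_j$, then by (9) no move changes it. Otherwise, let $l\le j$ be the first index with $\{i,i+1\}\not\subseteq I_l$. The moves before $l$ leave the gap unchanged, and move $l$ increases it by $t\alpha^l$. The later moves change it by at most
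$$2\sum_{l'>l}t\alpha^{l'-1}/8\le t\alpha^l/2.$$
So every gap is at least $t\omega\ge\bar\eta(v_N-v_1)$, and (4) holds. For small $t$, all the points lie in $\Delta$ and in the neighborhood of Lemma 1.

*Every state gives a bound on $\zeta$.* For $i\in I_j$ we have $0\le v^j_i\le t\omega n=t\alpha^n/2$. So margin $i$ is at least $t\alpha^n/2$ at one test point and at most $-t\alpha^n/2$ at the other. Margins are sorted, so every report $r>i$ has regret at least $t\alpha^n/2$ at the first point, and every report $r\le i$ does at the second. Applying (3) to $u(v^j)$, with Lemma 1 and (9), gives
$$\zeta(Mn^2t^2\rho_j^2)\ge t\alpha^n/2.\tag{11}$$
In particular $\rho_j>0$.

*Advancing the state.* Apply Lemma 4 to $(A_j,S_j)$ with $\tau=Kt\rho_j<\rho_j$, and call the resulting set $S_{j+1}$. If $I_j\subseteq S_{j+1}$, stop, and set $J'=j+1$ and $I_{J'}=\emptyset$. Otherwise let $I_{j+1}$ be a longest interval in $I_j\setminus S_{j+1}$, and define $v^{j+1}$ by (10).

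By (9), $|A_j(v^{j+1}-v^j)|\le n^2t\rho_j$. Lemma 1 then gives
$$\|A_{j+1}-A_j\|\le Mn^2t\rho_j=\tau/(2n\Lambda).$$
By Lemma 4, state $j+1$ is valid and $\rho_{j+1}\le2Kt\rho_j$. The sets $S_j$ grow strictly, so the process stops.

*Counting rounds.* Let $d_j=|S_j\setminus S_{j-1}|\ge1$ for $1\le j\le J'$. We check that these numbers form a schedule with sum at most $d$.

- Deleting at most $d_j$ points from $I_{j-1}$ leaves a longest interval with $|I_j|+1\ge(|I_{j-1}|+1)/(d_j+1)$. Since $|I_0|+1=n$ and $I_{J'}=\emptyset$, we get $\prod_j(d_j+1)\ge n$.
- Lemma 4 with $A'=A_{J'-1}$ shows that $S_{J'}$ indexes independent vectors in $\mathbb R^d$. Hence $\sum_jd_j\le d$.
- Lemma 4 with $A'=A_0$ gives $\operatorname{res}(A_0,S_1)\le2Kt\rho_0$. The matrix $A_0$ does not depend on $t$ and has rank at least two. Hence $d_1\ge2$ for small $t$.

It follows that $J:=J(n,d)\le J'<\infty$, and $\rho_{J'-1}\le(2Kt)^{J-1}\rho_0$. Substituting into (11) gives $\zeta(Ct^{2J})\ge t\alpha^n/2$ for all small $t$, with $C$ independent of $t$. $\square$

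## C Omitted Proofs: Upper Bound

**Proof of Lemma 5.** For root thresholds, $f_i$ is linear. Let $i$ have depth $j\ge2$, and put $E=E_{j-1}\ge1$. The function $f_i$ vanishes for $s\ge2$. For $s>0$, it is the product of $s^{(k+1)E}\chi(s)$ and finitely many factors $\varphi(u_l/s^a)$. In each factor, $u_l$ is a coordinate of $u$, $1\le a\le E$, and $\varphi$ is smooth and bounded with compactly supported derivative. One of the factors has $\varphi(x)=x\chi(x)$, and the others come from the gate.

Write $x=u_l/s^a$. The derivatives of such a factor with respect to $u_l$ and $s$ are $s^{-a}\varphi'(x)$ and $-as^{-1}x\varphi'(x)$. Each is a factor of the same kind times a power of $s$ with exponent at least $-E$. Moreover, the derivatives of $s=|u^{(1)}|$ of order $o$ are $O(s^{1-o})$. By induction on $o$,
$$\|D^of_i(u)\|\le C_o\,s^{(k+1-o)E}\qquad(0<s\le2).$$

The derivatives of order less than $k$ are thus $O(s^2)$, those of order $k$ are $O(s)$, and those of order $k+1$ are bounded. So the extension by zero to the subspace $\{s=0\}$ is $C^{k,1}$, and its gradient is Lipschitz. For $j'<j$ we have $kE\ge E_{j'}$, so $|\nabla f_i|=O(s^{kE})=O(\sigma_{j'}(s))$. Summing over $i$ gives $B$.

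In the infinitely differentiable version, $j=2$. The same calculation bounds each derivative by a constant times $e^{-1/s}$ times a fixed power of $1/s$, and all the claims follow. $\square$

**Proof of Theorem 5.** Let $T=\max_{p\in\Delta}\|v(p)\|_\infty$. Choose $\kappa>0$ so small that
$$\kappa TB\le\nu/4,\qquad3\kappa nT\le1,\qquad\kappa T\sum_i\operatorname{Lip}(\nabla f_i)\le1/2.$$
By the last condition, each $L_y$ in (5) is $\frac12$-strongly convex with $\frac32$-Lipschitz gradient. On $0<s\le1$, both $\phi_j(s)$ and $\sigma_j(s)$ are nondecreasing in $s$ and nonincreasing in $j$.

Fix $u$ and $p$ with $D:=R_\ell(\psi(u),p)>0$. Write $v=v(p)$ and $t=\|v\|_\infty$, so that $D\le nt$. Let
$$\xi=|\nabla L_p(u)|=\Big|u-\kappa\sum_iv_i\nabla f_i(u)\Big|,\qquad x=\frac{\kappa bD}{3n}\le\frac{\kappa bt}3\le1.$$
We claim that
$$\xi\ge\tfrac\nu4\,\sigma_J(x).\tag{12}$$
Suppose otherwise. Then in particular $\xi\le x\le\kappa bt/2$.

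*The first block measures the scale.* Let $v_{\rm root}\in\mathbb R^{d_1}$ list the margins of the root thresholds, padded with zeros if necessary. There are at least two root thresholds, so Lemma 3 gives $bt\le|v_{\rm root}|\le nt$. The first block of the gradient and Lemma 5 give
$$|u^{(1)}-\kappa v_{\rm root}|\le\xi+\kappa tBs\le\kappa bt/2+s/2.$$
Therefore
$$x\le\kappa bt/3\le s\le3\kappa nt\le1,\tag{13}$$
and so $\xi<\frac\nu4\sigma_j(s)$ for every $j$.

*The cutoffs are inactive.* A coordinate $u_l$ in block $j\ge2$ appears only in functions $f_i$ of depth at least $j$. By Lemma 5,
$$|u_l|\le\xi+\kappa tB\sigma_{j-1}(s)\le\sigma_{j-1}(s)/2.$$
Also $\chi(s)=1$. So for every threshold $i$ of depth $j$, the derivative of $f_i$ with respect to $u[i]$ is $\phi_j(s)g_i(u)$, and its other derivatives within block $j$ vanish. This also holds for $j=1$, where $g_i=1$.

*The link descends correctly.* Suppose the link reaches a non-leaf node $V$ of depth $j$. Every threshold of a proper ancestor of $V$ has $|z_{i'}|\ge2$, with sign pointing toward $V$. Hence $g_i(u)=1$ for the thresholds $i$ of $V$.

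Any node of depth at least $j$ outside the subtree of $V$ is separated from $V$ by a threshold of a common ancestor. In the gates of that node, the corresponding factor $\theta$ has argument at most $-2$. So those gates vanish near $u$.

For a threshold $i$ of $V$, the $u[i]$-component of the gradient now gives
$$|u[i]-\kappa\phi_j(s)v_i|\le\xi+\kappa t\sum_{i':\ \mathrm{depth}(i')>j}|\nabla f_{i'}(u)|\le\tfrac\nu2\sigma_j(s).\tag{14}$$
Dividing by $\nu\sigma_j(s)$,
$$\Big|z_i-\frac{\kappa v_i}{\nu s}\Big|\le\frac12.\tag{15}$$
If all thresholds of $V$ have $|z_i|\ge2$, then (15) shows that $z_i$ and $v_i$ have the same sign. Since $v$ is sorted, the required child exists. If $V$ contains an optimal report, so does that child. As $D>0$, the link therefore cannot reach a leaf.

*The final sign is correct.* The link must then stop at some threshold $i$, of depth $j$, with $|z_i|<2$. By (15) and (13),
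$$|v_i|<\tfrac52\,\nu s/\kappa\le\tfrac{15}2\,\nu nt<bt.$$
By Lemma 3, every other margin has magnitude at least $bt$. The earlier margins are thus negative and the later ones positive, so $i$ or $i+1$ is optimal. Since $D>0$, we must have $u[i]\,v_i\le0$ and $D=|v_i|$. Then (15) gives $|z_i|\le1/2$.

Every gate strictly below the current node contains a factor $\theta(\pm z_i)$, which now vanishes near $u$. All other gates of depth greater than $j$ vanish near $u$, as shown above. The sum in (14) is therefore zero, and
$$\xi\ge|u[i]-\kappa\phi_j(s)v_i|\ge\kappa\phi_j(s)D\ge x\,\phi_J(x)=\sigma_J(x).$$
This contradicts our supposition and proves (12).

*The regret transfer.* Since $\nabla L_p$ is $\frac32$-Lipschitz, a gradient step shows that $R_L(u,p)\ge\xi^2/3$. By (12),
$$R_L(u,p)\ge\frac{\nu^2}{48}\,\sigma_J\!\Big(\frac{\kappa bD}{3n}\Big)^{2}.$$
For finite $k$, this says $D\le C\,R_L(u,p)^{1/(2E_J)}$. This transfer function is concave, so (1) follows.

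In the infinitely differentiable version, $\sigma_2(x)=xe^{-1/x}\ge e^{-2/x}$. Since $D$ is bounded, (3) holds for a large enough $C$ with $\zeta(\epsilon)=C/\log(1/\epsilon)$ on $(0,e^{-2}]$, $\zeta(\epsilon)=C/2$ for $\epsilon>e^{-2}$, and $\zeta(0)=0$. This function is also concave, so (1) follows again. $\square$
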